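# IDENTIFICATION OF FULL-RANK LATENT STRUCTURES BY A RANK COUNT

Claude

*Autonomous unpublished manuscript*

We give a short proof of the joint spectral decomposition theorem of Bonhomme, Jochmans and Robin [2014]. Suppose that two factor matrices of a three-way array have full column rank and that the corresponding two-way marginalization is observed. Recentring the array at a vector then lowers a matrix rank by the number of times this vector occurs as a column of the third factor matrix. The count identifies that matrix, scale included, up to column order. It also yields the least-squares characterization of the joint diagonalizer over invertible matrices, which is unique up to column order and scale when the columns of the third factor matrix are distinct.

*AMS subject classifications:* 15A03, 15A69, 62H30.
*Keywords and phrases:* identification, joint diagonalization, multiway array, rank annihilation.

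## 1. Introduction

Three measurements that are independent given a discrete latent variable generate an array that is a sum of outer products. Allman, Matias and Rhodes [2009] used this structure, together with the uniqueness theorem of Kruskal [1977], to identify many latent-variable models. Bonhomme, Jochmans and Robin [2014] gave a constructive version for factor matrices of full column rank and observable marginalizations. Their main identification result, Theorem 1, recovers each factor matrix from a least-squares joint-diagonalization problem. Its proof invokes Kruskal's theorem and then removes a scale ambiguity. The published version (Bonhomme, Jochmans and Robin 2016) appeals instead to a uniqueness theorem for simultaneous eigendecompositions.

This note derives the theorem from one count of linear equations. The marginalization allows us to subtract a vector $x$ from every column of a factor matrix without knowing that matrix. A term of the decomposition disappears exactly when its column equals $x$. When the other two factor matrices have full column rank, the number of surviving terms is the rank of an observable matrix. The only outside tools needed are elementary facts about matrix rank.

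The argument gives a little more than the original theorem, because the matrix being recovered may have dependent, repeated or zero columns. One correction to the original statement is necessary. Its minimization is described as running over positive-definite matrices, and this must be read as invertible matrices; Section 2.3 gives a counterexample to the literal reading. We do not revisit the distribution theory of the associated estimator.

Section 2 reviews earlier proofs and presents the count and the theorem. Section 3 applies the count to finite mixtures. The Appendix contains the deductions from the count.

## 2. Identification via recentring

### 2.1. *Setting and notation*

Entries may be real or complex, and $\top$ denotes transposition without conjugation. Let $X_i=(x_{i1},\ldots,x_{ip})$ be $\kappa_i\times p$ matrices, and consider

$$\mathbb X=[X_1,X_2,X_3]\equiv\sum_{j=1}^p x_{1j}\otimes x_{2j}\otimes x_{3j}.$$

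The three directions play symmetric roles, so we work with the third. Write $x(k)$ for the $k$th entry of a vector $x$, and set $D_k\equiv\operatorname{diag}(x_{31}(k),\ldots,x_{3p}(k))$. The *slabs* and the *marginalization* in this direction are

$$S_k\equiv X_1D_kX_2^\top\quad(k=1,\ldots,\kappa_3),\qquad M\equiv X_1X_2^\top. \tag{2.1}$$

As in Bonhomme, Jochmans and Robin [2014], both are observed. We say that $X_3$ is *identified* if every triple $(\widetilde X_1,\widetilde X_2,\widetilde X_3)$ of $p$-column matrices that produces the same $S_k$ and $M$ satisfies $\widetilde X_3=X_3P$ for a permutation matrix $P$. No rank condition is placed on the competing triple.

### 2.2. *Earlier proofs*

The best-known route to uniqueness under full column rank is spectral. The result goes back to Jennrich (see Harshman 1970), and spectral arguments appear in Leurgans, Ross and Abel [1993], Chang [1996], and De Lathauwer, De Moor and Vandewalle [2004]. The shortest complete version we know is Lemma 1 and Corollary 2 of Rhodes [2010]. He chooses a combination of slabs of rank $p$, changes bases to make it square, and inverts it. He then describes the simultaneous eigenspaces under two competing decompositions, matches them by a permutation, and equates eigenvalues. When $M$ is observed, it supplies the initial combination and fixes the scale, but the steps in between remain. The count below replaces those steps.

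A second route uses ranks. If $X_1$ and $X_2$ have rank $p$, then $\sum_k t(k)S_k$ has rank $\#\{j:t^\top x_{3j}\ne0\}$, the number of columns outside a hyperplane. Proofs built on such ranks need a further argument to pass from subspaces to individual columns. Kruskal [1977] uses his permutation lemma, and Taveira Blomenhofer and Lovitz [2026] use the irreducible components of a variety; both cover weaker rank conditions than ours. Koiran and Oliveira [2025, Appendix B] prove Jennrich's theorem by examining rank-one matrices in the span of the slabs. We count the columns that differ from a given *point*, so no further argument is needed.

The ingredients of our count are old. Subtracting a multiple of one matrix from another until the rank falls is the rank-annihilation method of Ho, Christian and Davidson [1978]. Subtracting multiples of one slab from all the others is the basic step of the substitution method, which goes back to Pan [1966]. When $M$ is the identity, the count is the standard formula for the dimension of a common eigenspace; see He, Kressner and Plestenjak [2024, proof of Theorem 2.5]. Our contribution is to observe that the count can be made on the untransformed data, where it is by itself a proof of identification, and that the least-squares theorem follows at once.

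### 2.3. *Identification*

We need a condition on two of the three matrices.

ASSUMPTION 1 (rank). $\operatorname{rank}X_1=\operatorname{rank}X_2=p$.

For a vector $x$ of length $\kappa_3$, recentre the array at $x$:

$$\mathbb X-M\otimes x=\sum_{j=1}^p x_{1j}\otimes x_{2j}\otimes(x_{3j}-x).$$

Stack the slabs of this array into the observable matrix

$$R(x)\equiv\begin{pmatrix}S_1-x(1)M\\ \vdots\\ S_{\kappa_3}-x(\kappa_3)M\end{pmatrix}.$$

For any vector $v$, the $k$th block of $R(x)v$ is

$$\sum_{j=1}^p\big(x_{3j}(k)-x(k)\big)\,(x_{2j}^\top v)\,x_{1j}.$$

The $x_{1j}$ are linearly independent, so $R(x)v=0$ if and only if $x_{2j}^\top v=0$ for every $j$ with $x_{3j}\ne x$. The $x_{2j}$ are linearly independent, so the number of these equations is the rank of $R(x)$. This proves the following.

LEMMA 1 (rank count). *Under Assumption 1, for every $x$,*

$$\operatorname{rank}R(x)=\#\{j:x_{3j}\ne x\}. \tag{2.2}$$

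Thus the columns of $X_3$ are the points at which the rank of $R$ falls below $p$, and the size of the fall is the multiplicity of the column.

Whitening is needed only to state the least-squares problem. Under Assumption 1, $M$ has rank $p$, so there are matrices $U$ and $V$ with $UMV^\top=\mathrm I_p$. Fix any such pair and put $Q_0\equiv UX_1$. Then $(VX_2)^\top=Q_0^{-1}$, and

$$W_k\equiv US_kV^\top=Q_0D_kQ_0^{-1}. \tag{2.3}$$

Let $\mathrm Q_p$ be the set of invertible $p\times p$ matrices with columns of unit length. With $\|\cdot\|_F$ the Frobenius norm, define

$$L(Q)\equiv\sum_{k=1}^{\kappa_3}\big\|W_k-QD_k(Q)Q^{-1}\big\|_F^2,\qquad D_k(Q)\equiv\operatorname{diag}[Q^{-1}W_kQ].$$

THEOREM 1 (joint spectral decomposition). *Under Assumption 1, the following hold.*

(i) *$X_3$ is identified from $\mathbb X$ and $M$.*

(ii) *$L$ attains its minimum on $\mathrm Q_p$. For every minimizer $Q$ there is a permutation matrix $P$ such that*

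$$Q^{-1}W_kQ=P^\top D_kP\qquad\text{for all }k.$$

(iii) *If the columns of $X_3$ are distinct, the minimizers are exactly the matrices in $\mathrm Q_p$ obtained by reordering and rescaling the columns of $Q_0$.*

(iv) *If $\operatorname{rank}X_3=p$ and the marginalizations $X_1X_3^\top$ and $X_2X_3^\top$ are also observed, then $X_1,X_2,X_3$ are determined up to one common permutation of their columns.*

Bonhomme, Jochmans and Robin [2014] assume that all three $X_i$ have rank $p$. In that case (i)–(iii) apply in every direction and give their Theorem 1. Part (i), applied to the whitened array with marginalization $\mathrm I_p$, gives their Lemma 1. Part (i) also dispenses with the distinct-columns hypothesis of Theorem 1 in Bonhomme, Jochmans and Robin [2016], whose nonzero weights can be absorbed into $X_1$.

To see why $\mathrm Q_p$ cannot be limited to positive-definite matrices, take the real example

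$$X_1=\begin{pmatrix}1&5\\0&1\end{pmatrix},\qquad X_2=X_1^{-\top},\qquad X_3=U=V=\mathrm I_2.$$

By (iii), the only joint diagonalizer with unit columns and positive diagonal is

$$Q=\begin{pmatrix}1&5/\sqrt{26}\\0&1/\sqrt{26}\end{pmatrix}.$$

For $v=(-1,2)^\top$ we have $v^\top Qv=1-6/\sqrt{26}<0$. So no joint diagonalizer with unit columns is positive definite, even if symmetry is not required.

Nothing is lost by the correction. If a subset of $\mathrm Q_p$ contains a joint diagonalizer, the minimum of $L$ over it is zero, and its minimizers are among those described in Theorem 1. If it contains none, the conclusion of the theorem cannot hold on it.

### 2.4. *Arrays of higher order*

To recover $X_i$ from a $q$-way array with $q>3$, split the other directions into two nonempty groups and form the columnwise Kronecker product of the factor matrices in each group. These two products and $X_i$ are the factor matrices of a three-way rearrangement of the array. Its marginalization is a rearrangement of the $(q-1)$-way array $\sum_j\bigotimes_{i'\ne i}x_{i'j}$. Theorem 1 applies whenever the latter array is observed and both products have rank $p$.

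## 3. Finite-mixture models

The proof of Lemma 1 inverts nothing, so it applies to distributions without discretizing them. Let $(y_1,y_2,y_3)$ take values in a product of arbitrary measurable spaces, with law

$$\mu=\sum_{j=1}^p\pi_j\,\mu_{1j}\times\mu_{2j}\times\mu_{3j}, \tag{3.1}$$

where the $\mu_{ij}$ are probability measures and the $\pi_j$ are mixing proportions.

ASSUMPTION 2 (rank). *Every $\pi_j$ is positive, and $\mu_{i1},\ldots,\mu_{ip}$ are linearly independent for $i=1,2$.*

For a candidate distribution $\nu$ of $y_3$, let $R(\nu)$ be the linear map that sends a bounded measurable function $v$ to the set function

$$(E,F)\mapsto\mathbb E\big[1_E(y_1)\,v(y_2)\,\{1_F(y_3)-\nu(F)\}\big].$$

This map depends only on $\mu$ and $\nu$.

PROPOSITION 1 (component distributions). *Under Assumption 2,*

$$\operatorname{rank}R(\nu)=\#\{j:\mu_{3j}\ne\nu\},$$

*and all $p$-component representations (3.1) of $\mu$ have the same $\mu_{3j}$, up to order. If the $\mu_{3j}$ are also linearly independent, all such representations agree up to a relabelling of the components.*

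The last assertion recovers the three-variate case of Theorem 8 of Allman, Matias and Rhodes [2009].

## APPENDIX

PROOF OF THEOREM 1. (i) A competing triple has $\widetilde X_1\widetilde X_2^\top=M$, which has rank $p$, so it too satisfies Assumption 1. Both triples give the same $R(x)$. By (2.2), each vector occurs equally often among the columns of $X_3$ and of $\widetilde X_3$.

(ii) The criterion is nonnegative. By (2.3), it vanishes at every matrix obtained by reordering and rescaling the columns of $Q_0$. Its minimum on $\mathrm Q_p$ is therefore zero, and any minimizer $Q$ satisfies

$$QD_k(Q)Q^{-1}=W_k=Q_0D_kQ_0^{-1},\qquad QQ^{-1}=\mathrm I_p=Q_0Q_0^{-1}.$$

These are two representations of the form (2.1), with slabs $W_k$ and marginalization $\mathrm I_p$. By (i), there is one permutation matrix $P$ with $Q^{-1}W_kQ=D_k(Q)=P^\top D_kP$ for all $k$.

(iii) By (ii), we may reorder the columns of a minimizer $Q$ so that $W_kQ=QD_k$ for all $k$. The $j$th columns of $Q$ and $Q_0$ then both lie in the null space of the stack of the matrices $W_k-x_{3j}(k)\mathrm I_p$. This stack has $p$ columns and, by Lemma 1, rank $p-1$. So the two columns are proportional. The converse was noted in (ii).

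(iv) By (i), we may relabel a competing triple so that $\widetilde X_3=X_3$. The other two marginalizations give $(\widetilde X_i-X_i)X_3^\top=0$ for $i=1,2$. As $X_3$ has rank $p$, $\widetilde X_i=X_i$. □

PROOF OF PROPOSITION 1. The value of $R(\nu)v$ at $(E,F)$ is

$$\sum_{j=1}^p\{\mu_{3j}(F)-\nu(F)\}\Big(\int v\,\mathrm d\mu_{2j}\Big)\pi_j\mu_{1j}(E).$$

The measures $\pi_j\mu_{1j}$ are linearly independent, so $R(\nu)v=0$ if and only if $\int v\,\mathrm d\mu_{2j}=0$ for every $j$ with $\mu_{3j}\ne\nu$. These equations are linearly independent because the $\mu_{2j}$ are. This gives the rank formula.

The same count shows that the map sending $v$ to the measure $E\mapsto\mathbb E[1_E(y_1)v(y_2)]$ has rank $p$. Under a competing $p$-component representation, this map factors through $\mathbb R^p$ as

$$v\mapsto\Big(\int v\,\mathrm d\widetilde\mu_{2j}\Big)_{j=1}^p,\qquad c\mapsto\sum_{j=1}^pc(j)\,\widetilde\pi_j\widetilde\mu_{1j}.$$

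The first factor must be onto and the second one-to-one. Hence the competing representation satisfies Assumption 2, and the rank formula allows us to relabel it so that $\widetilde\mu_{3j}=\mu_{3j}$ for all $j$.

If the $\mu_{3j}$ are linearly independent, comparing their coefficients in $\mu(E\times G\times\cdot)$ gives

$$\widetilde\pi_j\,\widetilde\mu_{1j}(E)\,\widetilde\mu_{2j}(G)=\pi_j\,\mu_{1j}(E)\,\mu_{2j}(G)$$

for all measurable $E$ and $G$. Taking both to be whole spaces gives $\widetilde\pi_j=\pi_j$. Taking one at a time to be a whole space gives $\widetilde\mu_{1j}=\mu_{1j}$ and $\widetilde\mu_{2j}=\mu_{2j}$. □
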